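# A short proof of global convergence for a modified self-adaptive method for constrained monotone nonlinear equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abdullahi, Abubakar and Salihu proved that their modified self-adaptive conjugate gradient method (GMSCG) converges to a solution of a convex constrained system of equations, provided that the map is monotone and Lipschitz continuous and that a solution exists. We give a short, self-contained proof under the same assumptions. One trial step, fixed in advance, passes the line search at every iteration, and the residual at the trial point is at most a fixed multiple of the length of the search direction. Each iteration therefore lowers the squared distance to every solution by at least a fixed multiple of the squared residual, and convergence follows. The proof needs no analysis of rejected steps, no boundedness of auxiliary sequences and no argument by contradiction.

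**Mathematics Subject Classification.** 65K05, 65H10, 90C56.

**Keywords.** Monotone equations, convex constraint, projection method, conjugate gradient method, global convergence.

## 1. Introduction

Equilibrium models and sparse signal recovery lead to systems of the form

$$G(h)=0,\qquad h\in\Omega, \tag{1}$$

where $G:\mathbb R^n\to\mathbb R^n$ and $\Omega\subseteq\mathbb R^n$ is nonempty, closed and convex. We write $\|\cdot\|$ for the Euclidean norm and $G_k$ for $G(h_k)$.

**Definition 1.1.** The map $G$ is *monotone* if $(G(h)-G(v))^T(h-v)\ge0$ for all $h,v\in\mathbb R^n$.

Solodov and Svaiter [11] obtained a globally convergent Newton method for monotone equations by projecting each iterate onto a hyperplane that separates it from the solutions. Wang *et al.* [13] extended the approach to convex constraints. For large problems, the Newton direction is usually replaced by one that needs no matrices, such as the spectral direction of Zhang and Zhou [15] or the self-adaptive conjugate gradient directions of [2, 14]. Abdullahi *et al.* [1] safeguarded the denominator of the direction in [2], following [3], and called the resulting method GMSCG. Their main result [1, Theorem 3.4] is that its iterates converge to a solution when $G$ is monotone and Lipschitz continuous and (1) is solvable.

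Gonçalves and Menezes [5] and Ou and Li [10] treat methods of this type in general frameworks. Compact versions of the usual convergence argument appear in Jin *et al.* [7] and Hamiss *et al.* [6]. The proofs in [1, 6, 7] first show that the distance from the iterate to its trial point tends to zero. They then examine the last step rejected by the line search in order to draw a conclusion about $G_k$.

In this paper we prove the theorem of [1] without those two stages. Under its assumptions, a calculation within a single iteration gives a constant $\kappa>0$ such that

$$\|h_{k+1}-\bar h\|^2\le\|h_k-\bar h\|^2-\kappa\|G_k\|^2 \tag{2}$$

for every solution $\bar h$.

Inequalities of this type are classical for extragradient and projection methods; see Korpelevich [9] and Solodov and Tseng [12], whose strategy we follow. The closest recent result is that of Kimiaei *et al.* [8]. They obtain convergence and a best-iterate residual rate $O(k^{-1/2})$ for unconstrained Lipschitz monotone equations, using rescaled directions and unrelaxed projections. We do not claim the form of (2), or the rate it implies, as new. Our contribution is its short derivation for GMSCG, which replaces all three lemmas of [1].

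Section 2 states the assumptions and the algorithm, and Section 3 contains the proof. Section 4 compares it with earlier proofs, and Section 5 concludes.

## 2. Preliminaries and algorithm

**Definition 2.1.** The *projection* $P_\Omega(h)$ is the point of $\Omega$ nearest to $h$.

We use the standard inequality $\|P_\Omega(h)-P_\Omega(v)\|\le\|h-v\|$. The assumptions are those of [1].

**Assumption 2.2.** *The solution set $S=\{h\in\Omega:G(h)=0\}$ is nonempty.*

**Assumption 2.3.** *The map $G$ is monotone.*

**Assumption 2.4.** *There is $L>0$ with $\|G(h)-G(v)\|\le L\|h-v\|$ for all $h,v\in\mathbb R^n$.*

Fix $\mu>0$ and $r\ge0$. For $k\ge1$, put

$$v_{k-1}=G_k-G_{k-1}+r(h_k-h_{k-1}),\qquad w_{k-1}=v_{k-1}+\left(1+\max\left\{0,-\frac{d_{k-1}^Tv_{k-1}}{\|d_{k-1}\|^2}\right\}\right)d_{k-1}.$$

The search direction of [1] is $d_k=-G_k+e_k$, where $e_0=0$ and

$$e_k=\frac{(G_k^Tw_{k-1})\,d_{k-1}-(G_k^Td_{k-1})\,w_{k-1}}{\max\{\mu\|w_{k-1}\|\|d_{k-1}\|,\ d_{k-1}^Tw_{k-1}\}},\qquad k\ge1. \tag{3}$$

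**Algorithm 1 (GMSCG [1]).**

**Input.** $h_0\in\mathbb R^n$, $\rho\in(0,1)$, $\mu>0$, $r\ge0$, $\sigma>0$, $\gamma\in(0,2)$ and $tol\ge0$. Set $k=0$.

**Step 1.** Stop if $\|G_k\|\le tol$.

**Step 2.** Form $d_k=-G_k+e_k$.

**Step 3.** Let $\alpha_k$ be the first of the numbers $\alpha=1,\rho,\rho^2,\dots$ for which

$$-G(h_k+\alpha d_k)^Td_k\ge\sigma\alpha\|d_k\|^2, \tag{4}$$

and put $z_k=h_k+\alpha_kd_k$.

**Step 4.** Put

$$h_{k+1}=P_\Omega\left[h_k-\gamma\,\frac{G(z_k)^T(h_k-z_k)}{\|G(z_k)\|^2}\,G(z_k)\right]. \tag{5}$$

**Step 5.** Increase $k$ by one and return to Step 1.

We admit $tol=0$ because the convergence theorem concerns the untruncated sequence.

**Remark 2.5.** If $d_{k-1}\ne0$, then

$$d_{k-1}^Tw_{k-1}=\|d_{k-1}\|^2+\max\{d_{k-1}^Tv_{k-1},0\}\ge\|d_{k-1}\|^2>0, \tag{6}$$

so $e_k$ is defined. The numerator in (3) is orthogonal to $G_k$ and has norm at most $2\|G_k\|\|w_{k-1}\|\|d_{k-1}\|$. Hence $e_k\perp G_k$ and $\|e_k\|\le(2/\mu)\|G_k\|$. With $c=1+2/\mu$, this gives

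$$G_k^Td_k=-\|G_k\|^2,\qquad \|G_k\|\le\|d_k\|\le c\|G_k\|, \tag{7}$$

as in [1]. In particular $d_k\ne0$ whenever Step 2 is reached, so the argument applies again at the next iteration.

## 3. Convergence result

Choose an integer $m\ge1$ so large that $a=\rho^m$ satisfies $(L+\sigma)a\le c^{-2}$, and put

$$\kappa=\gamma(2-\gamma)\left(\frac{\sigma a^2}{1+L}\right)^2 .$$

These constants appear only in the proof, and the algorithm does not use them.

**Lemma 3.1.** *Let Assumptions 2.2–2.4 hold. If $G_k\ne0$ and $d_k$ satisfies (7), then Steps 3 and 4 are well defined and (2) holds for every $\bar h\in S$.*

*Proof.* By Lipschitz continuity and (7),

$$-G(h_k+ad_k)^Td_k\ \ge\ \|G_k\|^2-La\|d_k\|^2\ \ge\ (c^{-2}-La)\|d_k\|^2\ \ge\ \sigma a\|d_k\|^2. \tag{8}$$

Thus $a$ passes the test (4), and the line search stops with $a\le\alpha_k\le1$. From (4), and from Lipschitz continuity and (7), respectively, we get

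$$G(z_k)^T(h_k-z_k)\ge\sigma a^2\|d_k\|^2>0,\qquad \|G(z_k)\|\le\|G_k\|+L\|d_k\|\le(1+L)\|d_k\|. \tag{9}$$

In particular $G(z_k)\ne0$. Let $u_k=G(z_k)/\|G(z_k)\|$. Dividing the first estimate by the second gives

$$\delta_k:=u_k^T(h_k-z_k)\ \ge\ \frac{\sigma a^2}{1+L}\|d_k\|\ \ge\ \frac{\sigma a^2}{1+L}\|G_k\|. \tag{10}$$

Now let $\bar h\in S$. Monotonicity gives $u_k^T(z_k-\bar h)\ge0$, that is, $u_k^T(h_k-\bar h)\ge\delta_k$. Since $h_{k+1}=P_\Omega[h_k-\gamma\delta_ku_k]$ and $\bar h=P_\Omega(\bar h)$,

$$\|h_{k+1}-\bar h\|^2\le\|h_k-\bar h\|^2-2\gamma\delta_k\,u_k^T(h_k-\bar h)+\gamma^2\delta_k^2\le\|h_k-\bar h\|^2-\gamma(2-\gamma)\delta_k^2 .$$

Together with (10), this proves (2). □

**Theorem 3.2** ([1, Theorem 3.4]). *Let Assumptions 2.2–2.4 hold. Then Algorithm 1 is well defined for every $h_0\in\mathbb R^n$. Unless it stops at Step 1, the sequence $\{h_k\}$ converges to a solution of (1).*

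*Proof.* By Remark 2.5 and Lemma 3.1, every iteration is well defined and satisfies (2). Hence $\{h_k\}$ is bounded, and summing (2) gives

$$\kappa\sum_k\|G_k\|^2\le\|h_0-\bar h\|^2\qquad(\bar h\in S), \tag{11}$$

so $G_k\to0$. Let $h^*$ be a limit point of $\{h_k\}$. Then $G(h^*)=0$ by continuity, and $h^*\in\Omega$ because $\Omega$ is closed and contains $h_k$ for $k\ge1$. We may therefore take $\bar h=h^*$ in (2). The sequence $\|h_k-h^*\|$ is then nonincreasing and has a subsequence tending to zero, so $h_k\to h^*$. □

The proof is now complete. The next remark records a by-product, and the one after it covers two other readings of the algorithm as printed in [1].

**Remark 3.3.** If $tol>0$, then (11), summed over the completed iterations, shows that there are at most $\operatorname{dist}(h_0,S)^2/(\kappa\,tol^2)$ of them. Each uses at most $m+2$ evaluations of $G$. If $tol=0$ and the algorithm stops at $h_k$, then $G_k=0$, and $h_k$ solves (1) provided that $k\ge1$ or $h_0\in\Omega$.

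**Remark 3.4.** The line search in [1] can be read as starting from $\rho$ instead of $1$. Since $m\ge1$, the proof applies unchanged.

Also, [1] requires $\mu>0$ when it defines the direction, but its input line admits $\mu=0$. Theorem 3.2 holds in that case too. Positivity of $\mu$ was used only for the last inequality in (7). Each single iteration satisfies that inequality with $c=\|d_k\|/\|G_k\|$, so the algorithm is well defined by Lemma 3.1. It remains to find one $c$ for a whole infinite run.

For $k\ge2$ we have $h_{k-1}\in\Omega$, and so

$$\|h_k-h_{k-1}\|\le\gamma\delta_{k-1}\le2\|d_{k-1}\|,\qquad \|v_{k-1}\|\le2(L+r)\|d_{k-1}\|.$$

The numerator in (3) is unchanged when $w_{k-1}$ is replaced by $v_{k-1}$, and the denominator is at least $\|d_{k-1}\|^2$ by (6). Hence $\|e_k\|\le4(L+r)\|G_k\|$ for $k\ge2$. Thus (7) holds for all $k$ with $c=\max\{1+4(L+r),\ \|d_1\|/\|G_1\|\}$.

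## 4. Comparison with earlier proofs

Table 1 compares our proof with the original one and with that of Jin *et al.* [7, Lemma 4.2 (Case I) and Theorem 4.1]. The latter is a concise form of the general argument for directions satisfying conditions such as (7). We leave out the parts of it that concern acceleration.

**Table 1.** How each task is carried out, in the notation of this paper.

| Task | Abdullahi *et al.* [1] | Jin *et al.* [7] | This paper |
|---|---|---|---|
| Termination of the line search | A lemma, by contradiction | A separate consequence of descent | Line (8) |
| Ruling out vanishing steps | A second lemma, using the rejected step $\alpha_k/\rho$ | A limit in the rejected test, along subsequences of $h_k$ and $d_k$ | The same line (8) |
| Bounding $G(z_k)$ | Boundedness of $h_k$, then $G_k$, then $z_k$ | Boundedness of $h_k$, then $d_k$, then $z_k$ | The triangle inequality in (9) |
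| Reaching a zero residual | Through $\alpha_k\lVert d_k\rVert\to0$ and $d_k\to0$ | Through $\alpha_k\lVert d_k\rVert\to0$ and a contradiction | Directly from (2) |

The main saving is in the third row. To bound $\|G(z_k)\|$ by a constant, one needs information about the whole run, and the resulting decrease is of order $\|h_k-z_k\|^4$. To bound it by a multiple of $\|d_k\|$, one needs only the current iteration. One power of $\|d_k\|$ then cancels in (10), and the decrease is expressed in the residual itself. A related bound, by a multiple of $\operatorname{dist}(h_k,S)$, is used in [7, proof of Theorem 4.2] to obtain a rate after convergence has been proved.

The individual tools are known. The separation inequality and the final limit point argument are those of Solodov and Svaiter [11]. The orthogonal correction in (3) is the three-term device of Zhang *et al.* [16]. The observation that Lipschitz continuity makes all sufficiently small steps acceptable goes back to Armijo [4].

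The comparison has two limits. First, the argument in [7] needs only continuity of $G$, whereas ours uses the Lipschitz assumption made in [1]. Second, our comparison with [8] concerns its stated results and not the details of its proofs. As stated, those results do not cover the constraint $\Omega$ or the relaxation factor $\gamma$ in (5).

## 5. Conclusions

For a monotone, Lipschitz continuous map with a zero in $\Omega$, the global convergence of GMSCG follows from the one-step inequality (2), which also bounds the number of iterations needed to reach a given tolerance. The formula for the direction enters only through (7). The same proof therefore applies to any other direction that satisfies (7) and is used with the line search (4) and the update (5).
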